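\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\proof{\noindent{\it Proof.~~}}\def\qed{\hfill$\Box$\medskip}
\def\E{\mathbf{E}}\def\T{\mathbf{T}}\def\cL{\mathcal{L}}
\def\re{\operatorname{Re}}\def\im{\operatorname{Im}}
\def\la{\lambda}\def\jl{\langle\lambda\rangle}\def\eps{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf Nonparametric Estimation of Both Jump Measures of a}
\smallskip
\centerline{\Large\bf CBI Process: Minimax Rates at Low Frequency}
\bigskip

{\narrower
\noindent\textit{Abstract:} We estimate the branching and immigration L\'evy densities of a continuous-state branching process with immigration from one trajectory sampled at a fixed step, with no coefficient known. If there is a diffusion part and the Feller index is $\alpha$, the minimax rates for smoothness $s$ and $r\ge1$ are $n^{-s/(2s+2\alpha+9)}$ and $n^{-r/(2r+2\alpha+7)}$. Explicit estimators attain them, and jumps of infinite variation are allowed. When both densities are smooth, we determine the exact cost in rate of separating the two kinds of jumps. For stable-like branching without diffusion, the minimax rates are logarithmic.
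\par}

\section{Introduction and main results}

Two kinds of jumps can be added to the interest rate model of Cox et al.\ (1985) without losing its affine structure: external shocks, which arrive at a constant rate, and self-exciting shocks, which arrive at a rate proportional to the current level. With both, the model is
\begin{equation}\label{sde}
dX(t)=(a-bX(t))dt+\sqrt{2cX(t)}\,dB(t)+\int_0^\infty\! zN_0(dt,dz)+\int_0^\infty\!\!\int_0^{X(t-)}\!\! z\tilde N_1(dt,dz,du).
\end{equation}
Here $a,c\ge0$, $b>0$, and the three noises are independent. The process $B$ is a Brownian motion, $N_0$ is a Poisson random measure with intensity $dt\,\nu(dz)$, and $\tilde N_1$ is a compensated one with intensity $dt\,m(dz)du$. The solution (Fu and Li, 2010) is the general subcritical \textit{continuous-state branching process with immigration} (CBI process) of Kawazu and Watanabe (1971). For its role in finance see Filipovi\'c (2001) and Jiao et al.\ (2017).

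The branching and immigration mechanisms are
\begin{equation}\label{mech}
\phi(\la)=b\la+c\la^2+\int_0^\infty(e^{-\la z}-1+\la z)m(dz),\qquad
\psi(\la)=a\la+\int_0^\infty(1-e^{-\la z})\nu(dz).
\end{equation}
The transition semigroup is given by
\begin{equation}\label{semi}
\int e^{-\la y}P_t(x,dy)=\exp\Big\{-xv_t(\la)-\int_0^t\psi(v_u(\la))du\Big\},\qquad \partial_tv_t=-\phi(v_t),\quad v_0(\la)=\la .
\end{equation}
Under the moment conditions below, there is a stationary law $\eta$ with Laplace transform
\begin{equation}\label{stat}
L=e^{-\Lambda},\qquad \Lambda(\la)=\int_0^\la\kappa(w)dw,\qquad \kappa=\psi/\phi ;
\end{equation}
see Li (2011, Chapter 3). We observe the stationary process at times $0,1,\dots,n$ and write $X_l=X(l)$. Any other fixed step reduces to this one by rescaling time. The whole parameter $\vartheta=(a,b,c,m,\nu)$ is unknown.

Finite-dimensional parameters were estimated from such data by Huang et al.\ (2011) and Li and Ma (2015). Nonparametric low frequency results exist for scalar diffusions (Gobet et al., 2004), Ornstein--Uhlenbeck processes (Jongbloed et al., 2005) and L\'evy processes (Neumann and Reiss, 2009). Belomestny (2011) treated affine processes, assuming that the jumps are state-independent and that the positive components do not jump. State-dependent jumps have been estimated at high frequency; see Ueltzh\"ofer (2013) and Mies (2018). Our starting point is Xu (2013), who proposed a minimum distance estimator of $\nu$ when $m=0$ and $a,b,c$ are known. In that case $v_t$ is explicit and the inverse problem is linear. We know of no earlier low frequency convergence rates for $m$, or for $\nu$ when $m$ is unknown.

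In this work we find the minimax rates for both measures. The problem is nonlinear, because the data reveal only the time-one map $v_1$, whereas $m$ is encoded in the vector field $\phi$ that generates it.

Fix $1<p\le2$ and a large constant $R$. We assume
\begin{gather}
a,b,c\le R,\qquad b\wedge\psi(1)\ge 1/R,\qquad \int(z^2\wedge z^p)m(dz)+\int(z\vee z^p)\nu(dz)\le R,\label{A1}\\
a\ge1/R,\qquad \int_0^1z\log(1/z)\,[z\,m(dz)+\nu(dz)]\le R.\label{A2}
\end{gather}
Among these parameters we consider two classes.
\begin{itemize}
\item For $\alpha>0$, the \textit{diffusive class} $\mathcal D_\alpha$ is defined by $p=2$, $c\ge1/R$ and $a/c\le\alpha$. The ratio $a/c$ is the Feller index.
\item For $1<\gamma<2$, the \textit{stable-like class} $\mathcal S_\gamma$ is defined by $c=0$ and $\int_0^1z|m(dz)-\varsigma z^{-1-\gamma}dz|\le R$ for some $\varsigma\in[1/R,R]$. With $p<\gamma$ it contains the stable CIR model of Li and Ma (2015).
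\end{itemize}
Let $I=[z_0,z_1]$ lie in the interior of a compact interval $I'\subset(0,\infty)$. Write $\vartheta\in\mathcal F^s$ if $m$ has a density $f$ on $I'$ with H\"older norm $\|f\|_{C^s(I')}\le R$. Write $\vartheta\in\mathcal K^r$ if $\nu$ has a density $k$ on $I'$ with $\|k\|_{C^r(I')}\le R$. The minimax risk over a class $\Theta$ is
$$\mathcal R_n(f;\Theta)=\inf_{\tilde f}\sup_{\vartheta\in\Theta}\big(\E\|\tilde f-f\|^2_{L^2(I)}\big)^{1/2},$$
and likewise for $k$. Throughout, $R$ is large enough in terms of $\alpha,\gamma,s,r$ and $I'$.

We now construct the estimators. Let $[\,\cdot\,]_t$ be the projection of $\mathbb C$ onto the disc $\{|w|\le t\}$, and give undefined expressions the value $0$. Put
$$\hat M_{ij}(\theta,\la)=\frac1n\sum_{l=1}^nX_{l-1}^iX_l^je^{-\theta X_{l-1}-\la X_l},$$
$$\hat V=\hat M_{00}\hat M_{20}-\hat M_{10}^2,\qquad \hat W=\hat M_{00}\hat M_{11}-\hat M_{10}\hat M_{01}.$$
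The ratio $\hat W/\hat V$ is the slope in a regression of $X_l$ on $X_{l-1}$ with complex weights. We shall see that it estimates $v_1'(\la)$, whatever the immigration mechanism is. With $\la^*=(\re\la\vee n^{-1/p})+i\im\la$, set
\begin{equation}\label{qhat}
\hat q(\la)=\Bigg[\frac{\int_1^2\hat W(\theta,\la^*)\overline{\hat V(\theta,\la^*)}d\theta}{\int_1^2|\hat V(\theta,\la^*)|^2d\theta}\Bigg]_1,\qquad \hat v(\la)=\int_0^\la\hat q(w)dw,
\end{equation}
where the last integral follows the polygon $0\to\re\la\to\la$. Let $\hat v_j$ be the $j$-th iterate of $\hat v$, and let $J=\lceil\log^2n\rceil$. For $\re\la=1$ define
\begin{equation}\label{phihat}
\hat\phi(\la)=\Bigg[\frac{-\hat v_J(\la)\log|\hat q(0)|}{\prod_{j=0}^{J-1}\hat q(\hat v_j(\la))}\Bigg]_{4R|\la|^2},\qquad
\hat\kappa(\la)=\Bigg[\frac{\hat M_{01}(0,\la)}{\hat M_{00}(0,\la)}\Bigg]_{2R^2}.
\end{equation}
Finally, fix an even $\omega\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For a cut-off $U\ge1$ put
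$$\T_UF(z)=\frac1{2\pi}\int e^{(1+iu)z}F(1+iu)\omega(u/U)du,\qquad \hat f_U=\re\T_U\hat\phi,\qquad \hat k_U=-\re\T_U(\hat\kappa\hat\phi).$$

There are three main theorems. In the first, the measure that is not being estimated need not have a density.

\begin{theorem}\label{t1}
For $\alpha,s>0$ and $r\ge1$,
$$\mathcal R_n(f;\mathcal D_\alpha\cap\mathcal F^s)\asymp n^{-\frac{s}{2s+2\alpha+9}},\qquad
\mathcal R_n(k;\mathcal D_\alpha\cap\mathcal K^r)\asymp n^{-\frac{r}{2r+2\alpha+7}}.$$
The rates are attained by $\hat f_U$ with $U=n^{1/(2s+2\alpha+9)}$ and by $\hat k_U$ with $U=n^{1/(2r+2\alpha+7)}$. They cannot be improved even if $a,b,c$, the stationary law $\eta$, and both measures outside $I$ are known.
\end{theorem}

Smoothness of one measure helps in estimating the other. Let $\mathcal D_\alpha^{s,r}$ consist of those $\vartheta\in\mathcal D_\alpha$ for which $m$ and $\nu$ have densities with $\|f\|_{C^s[0,\infty)}\le R$ and $\|k\|_{C^r[0,\infty)}\le R$.

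\begin{theorem}\label{t2}
For $\alpha,s,r>0$ and $\sigma=(s+1)\vee r$,
\begin{align*}
\mathcal R_n(f;\mathcal D_\alpha^{s,r})&\asymp n^{-\frac{s}{2s+2\alpha+7}}+n^{-\frac{\sigma-1}{2\sigma+2\alpha+7}},\\
\mathcal R_n(k;\mathcal D_\alpha^{s,r})&\asymp n^{-\frac{r}{2r+2\alpha+5}}+n^{-\frac{\sigma}{2\sigma+2\alpha+7}}.
\end{align*}
A single minimum distance estimator attains both rates. In each line, the first term alone is the minimax rate when the other mechanism ($\psi$, respectively $\phi$) is revealed to the statistician.
\end{theorem}

\begin{theorem}\label{t3}
For $1<\gamma<2$ and $s,r>0$,
$$\mathcal R_n(f;\mathcal S_\gamma\cap\mathcal F^s)\asymp(\log n)^{-\frac s{2-\gamma}},\qquad
\mathcal R_n(k;\mathcal S_\gamma\cap\mathcal K^r)\asymp(\log n)^{-\frac r{2-\gamma}}.$$
The rates are attained by $\hat f_U$ and $\hat k_U$ with $U=(\eps\log n)^{1/(2-\gamma)}$, for a small $\eps>0$ not depending on $s$ or $r$.
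\end{theorem}

\begin{remark}\rm
(i) In Theorem~\ref{t2}, ignorance of $\psi$ costs nothing for $f$ exactly when $r\ge1+s\frac{2\alpha+9}{2\alpha+7}$. Ignorance of $\phi$ costs nothing for $k$ exactly when $r\le(s+1)\frac{2\alpha+5}{2\alpha+7}$. These conditions are incompatible, so at least one density always loses a power of $n$.

(ii) For L\'evy processes, a Brownian part forces logarithmic rates (Neumann and Reiss, 2009). Theorems~\ref{t1} and \ref{t3} show the opposite effect here: adding a diffusion part to tempered stable branching turns logarithmic rates into polynomial ones.

(iii) Corollary~\ref{adapt} chooses $U$ from the data, without knowledge of the smoothness or of the Feller index, at a logarithmic cost.
\end{remark}

Section~2 shows that $\phi$ and $\kappa$ are stably recovered. Section~3 contains the upper bounds of the three theorems, and Section~4 the lower bounds.

\medskip
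{\bf Notation:} Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are uniform over the class considered, and $n$ is large. The norm of $C^s$ controls the derivatives up to order $d=\lceil s\rceil-1$ and the $(s-d)$-H\"older constant of the last one. We write $H=\{\re\la>0\}$ and $\jl=1+|\la|$, and $\cL$ is the Laplace transform. We put $\|F\|_U^2=\int_{-U}^U|F(1+iu)|^2du$, and $\|F\|$ is the same norm over the whole line. The total mass of a measure $\mu$ is $|\mu|$.

\section{Identification and stability}

In this section we assume only (\ref{A1}) and Grey's condition in the form $\int_{R_1}^\infty d\la/\phi(\la)\le1$, with $R_1$ fixed. This condition holds on $\mathcal D_\alpha$ since $\phi(\la)\ge c\la^2$, and on $\mathcal S_\gamma$ by (\ref{stable}) below.

We recall some standard facts from Li (2011, Chapter 3). For $t>0$,
\begin{equation}\label{bern}
v_t(\la)=\int_0^\infty(1-e^{-\la y})\pi_t(dy),
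\end{equation}
where $\pi_t$ has first moment $e^{-bt}$ and finite mass $\bar v_t$, with $\int_{\bar v_t}^\infty d\la/\phi(\la)=t$. Moreover $P_t(x,\cdot)=P_t(0,\cdot)*Q_t(x,\cdot)$, where $Q_t$ is the semigroup without immigration and $\cL Q_t(x,\cdot)=e^{-xv_t}$.

Write $v=v_1$, $q=v'$, $P=P_1$ and $Q=Q_1$. For $\la>0$ we have $\int_{v(\la)}^\la dw/\phi(w)=1$. Differentiating this, and changing variables in (\ref{semi}), gives
\begin{equation}\label{julia}
q\,\phi=\phi\circ v,\qquad \cL P(x,\cdot)=\exp\{-xv+\Lambda\circ v-\Lambda\}.
\end{equation}
These identities and (\ref{semi}) extend analytically to $H$. Iterating the first one yields
\begin{equation}\label{koenigs}
\phi(\la)=\phi(v_J(\la))\Big/\prod_{j=0}^{J-1}q(v_j(\la)).
\end{equation}
Since $\phi(w)\sim bw$ at $0$ and $b=-\log q(0)$, the function $q$ determines $\phi$. This is Koenigs' classical linearization; for its role in the embedding problem for branching processes see Karlin and McGregor (1968). Formula (\ref{phihat}) is its empirical version.

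\begin{lemma}\label{basic}
Fix $K\ge1$.
\begin{itemize}
\item[\rm(a)] On $H$ we have $\re(\phi(\la)/\la)\ge b$, $\re(\phi(\la)/\la^2)\ge c$, $|\kappa|\le2R^2$ and $|\phi(\la)/\la-b|\lesssim|\la|^{p-1}+|\la|$. If $|\la|\ge1$, then $|\phi(\la)|\le4R|\la|^2$.
\item[\rm(b)] On $H$ we have $|v_t'|\le e^{-bt}$, $|v|\le2R_1$ and $|\arg v_t(\la)|\le|\arg\la|$. If $|\la|\le K$, then $|v_t(\la)|\asymp e^{-bt}|\la|$ for all $t\ge0$.
\item[\rm(c)] For $0<x\le K$ we have $L''(x)\lesssim x^{p-2}$ and $q(0)-q(x)\lesssim x^{p-1}$.
\item[\rm(d)] $\|P_t(x,\cdot)-\eta\|_{\rm TV}\lesssim(1+x)e^{-t/R}$.
\end{itemize}
\end{lemma}

\proof (a) The functions $(e^{-w}-1+w)/w^j$, $j=1,2$, are bounded on $H$. Their real parts are nonnegative on the imaginary axis, hence on $H$. The remaining claims follow from $|e^{-w}-1+w|\le2(|w|\wedge|w|^2)$ and $|\psi(\la)|\le2R|\la|$.

(b) The first two bounds follow from (\ref{bern}). The harmonic function $\arg v_t$ is bounded by $\pi/2$ and vanishes on $(0,\infty)$, so the maximum principle in each quadrant gives the third. Since $|v_t(\la)|\le e^{-bt}|\la|$, part (a) gives $\partial_t\log|v_t(\la)|=-b+O(e^{-b(p-1)t})$ for $|\la|\le K$. This proves the last claim.

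(c) The derivatives of $\psi(x)/x$ and $\phi(x)/x$ are bounded in modulus by
$$c+\int(z^2\wedge x^{-2})(m+\nu)(dz)\lesssim x^{p-2}.$$
Hence $|\kappa'(x)|\lesssim x^{p-2}$ and $\phi'(x)-b\lesssim x^{p-1}$. Now use $L''=L(\kappa^2-\kappa')$ and $q(x)=\exp\{-\int_0^1\phi'(v_t(x))dt\}$.

(d) This is the coupling bound of Li and Ma (2015). Since $Q_t(x,\{0\})=e^{-x\bar v_t}$, we have $\|P_t(x,\cdot)-P_t(0,\cdot)\|_{\rm TV}\le x\bar v_t\le xR_1e^{-b(t-1)}$ for $t\ge1$. Integrate against $\eta$, whose mean is at most $2R^2$, and use the triangle inequality. \qed

Moment conditions built from the conditional transform are familiar in parametric affine models (Singleton, 2001). The next lemma uses them to isolate $q$.

\begin{lemma}\label{slope}
For $\re\la=1$,
$$\E|\hat q(\la)-q(\la)|^2+\E|\hat\kappa(\la)-\kappa(\la)|^2\lesssim n^{-1}|L(\la)|^{-2}.$$
For fixed $K\ge1$, let $S=\{w:|w|\le K,\ |w|\le K\re w\}$ and $\Delta=\sup_S|\hat q-q|$. Then $\E\Delta^2\lesssim n^{2/p-2}\log^2n$.
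\end{lemma}

\proof Let $M_{ij}=\E\hat M_{ij}$, and form $V,W$ from the $M_{ij}$ as $\hat V,\hat W$ are formed from the $\hat M_{ij}$. By (\ref{julia}),
$$M_{00}(\theta,\la)=L(\theta+v(\la))L(\la)/L(v(\la)).$$
As $V=M_{00}^2\partial_\theta^2\log M_{00}$ and $W=M_{00}^2\partial_\theta\partial_\la\log M_{00}$, we obtain
\begin{equation}\label{WV}
V=-M_{00}^2\,\kappa'(\theta+v(\la)),\qquad W=q(\la)V.
\end{equation}
The function $\kappa$ is bounded on $H$, so $\kappa'$ is bounded on $\{\re w\ge1\}$. For $\theta\in[1,2]$ and $\la\in H$ it follows that $|M_{00}|\asymp|L(\la)|$, and that all five moments occurring in $V,W$ are $O(|L(\la)|)$.

We claim that $\int_1^2|\kappa'(\theta+w)|^2d\theta\gtrsim1$ for $w\in H$ with $|w|\le2R_1$. Otherwise Montel's theorem gives a sequence of functions $\kappa$ from our class converging locally uniformly on $H$ to a limit whose derivative vanishes on a segment. The limit is then constant. However, $\kappa(1)\ge1/(4R^2)$. Also $\phi(x)/x$ is increasing, so Grey's condition gives $\phi(x)/x\ge\log(x/R_1)$, and $\kappa(x)\le2R/\log(x/R_1)$ for $x>R_1$. This is a contradiction. Thus $\|V(\cdot,\la)\|_{L^2[1,2]}\gtrsim|L(\la)|^2$.

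Let $e(\la)$ be the maximum of $|\hat M_{ij}-M_{ij}|(\theta,\la)$ over $\theta\in[1,2]$ and the five index pairs. Then $|\hat V-V|+|\hat W-W|\lesssim e|L|+e^2$. By Cauchy--Schwarz, the quotient in (\ref{qhat}) differs from $q(\la^*)$ by at most $\|\hat W-q\hat V\|_{L^2[1,2]}/\|\hat V\|_{L^2[1,2]}$, evaluated at $\la^*$. Therefore
\begin{equation}\label{qerr}
|\hat q(\la)-q(\la^*)|\lesssim e(\la^*)/|L(\la^*)|
\end{equation}
when the right side is below a small constant. The left side is at most $2$, so (\ref{qerr}) always holds.

Let $\re\theta\ge1/2$ and $0<x=\re\la\le2K$. The summands of $\hat M_{ij}$ are $O(1/x)$, and their second moments are $O(x^{p-2})$ by Lemma~\ref{basic}(c). By Lemma~\ref{basic}(d), their covariance at lag $l$ is $O(x^{p-2}\wedge x^{-2}e^{-l/R})$. Hence
$$\E|\hat M_{ij}-M_{ij}|^2\lesssim n^{-1}x^{p-2}\log(2+1/x).$$
The differences are holomorphic in $(\theta,\la)$. By the mean value inequality, for $x\le K$ the same bound holds for $\E\sup_{|w-\la|\le x/4}e(w)^2$.

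Taking $x=1$ proves the claim for $\hat q(\la)$. The claim for $\hat\kappa$ follows in the same way from $M_{00}(0,\cdot)=L$ and $M_{01}(0,\cdot)=\kappa L$, the summands again being bounded.

Finally, $\{w^*:w\in S\}$ is covered by $O(\log n)$ of the above discs with $x\ge n^{-1/p}$, and $|L|\gtrsim1$ there. By (\ref{bern}) we also have $|q(w^*)-q(w)|\le q(0)-q(n^{-1/p})\lesssim n^{1/p-1}$. Together with (\ref{qerr}), this bounds $\E\Delta^2$. \qed

\begin{theorem}\label{stab}
Let $\ell(U)=\min_{|u|\le U}|L(1+iu)|$. For $U\ge1$ and $\la=1+iu$ with $|u|\le U$,
$$\big(\E|\hat\phi(\la)-\phi(\la)|^2\big)^{1/2}\lesssim|\la|^2\Big\{\frac{U(U+\log^2n)}{\sqrt n\,\ell(U)}+n^{1/p-1}\log^5n\Big\}.$$
\end{theorem}

\proof Write $v_j=v_j(\la)$ and $w_j=\hat v_j(\la)$. By (\ref{bern}) and Lemma~\ref{basic}(b), $\re v_1\ge v(1)\gtrsim1$, and then $|v_j|\asymp\re v_j\asymp e^{-bj}$ for $j\ge1$. Choose $K$ so large that $S$ contains $[0,1]$ and all the discs $D_j=\{|w-v_j|\le\frac12\re v_j\}$, $j\ge1$. From (\ref{julia}) we get $|q(\la)|\gtrsim|\la|^{-2}$, and $|q(v_j)|\gtrsim1$ for $j\ge1$. Cauchy's estimate gives $|q'|\lesssim e^{bj}$ on $D_j$.

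Put $d_j=e^{bj}|w_j-v_j|$. If $w_j\in D_j$, the path defining $\hat v(w_j)$ lies in $S$. Then
$$|w_{j+1}-v_{j+1}|\le2\Delta|w_j|+e^{-b}|w_j-v_j|,\qquad\text{so}\qquad d_{j+1}\le d_j+O(\Delta).$$
Define
$$Z=|\la|^2|\hat q(\la)-q(\la)|+Jd_1+J^2\Delta+1/n.$$
Suppose that $Z$ is below a small constant. By induction, $w_j\in D_j$ and $d_j\lesssim Z/J$ for $1\le j\le J$. Each ratio $\hat q(w_j)/q(v_j)$ with $1\le j<J$ is then $1+O(Z/J)$. Each of the four ratios
$$\frac{\hat q(\la)}{q(\la)},\qquad\frac{w_J}{v_J},\qquad\frac{-\log|\hat q(0)|}{b},\qquad\frac{bv_J}{\phi(v_J)}$$
is $1+O(Z)$; for the last one we use Lemma~\ref{basic}(a) and $e^{-b(p-1)J}\lesssim1/n$. Comparing (\ref{phihat}) with (\ref{koenigs}) gives $|\hat\phi(\la)-\phi(\la)|\lesssim|\la|^2Z$. Because of the projection in (\ref{phihat}), this also holds when $Z$ is not small.

Finally, $d_1\lesssim\Delta+\int_{-U}^U|\hat q-q|(1+it)dt$. The result now follows from Lemma~\ref{slope} and Minkowski's inequality. \qed

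\section{Asymptotic risk bounds}

\begin{lemma}\label{decay}
On $\mathcal D_\alpha$ we have $|\kappa(\la)|\lesssim|\la|^{-1}$ and $|L(\la)|\asymp|\la|^{-a/c}$ for $\re\la=1$. On $\mathcal S_\gamma$ we have $-\log|L(\la)|\asymp|\la|^{2-\gamma}$ for $\la\in\bar H$ of large modulus.
\end{lemma}

\proof From (\ref{mech}),
$$|\psi(\la)/\la-a|+|\phi(\la)/\la^2-c|\lesssim|\la|^{-1}+\int(z\wedge|\la|^{-1})[z\,m(dz)+\nu(dz)].$$
By (\ref{A1}) and (\ref{A2}), the right side tends to $0$ uniformly as $|\la|\to\infty$. Its integral against $du/|\la|$ along $\la=1+iu$ is $O(1)$.

On $\mathcal D_\alpha$ we have $|\phi(\la)|\ge c|\la|^2$. Hence $|\kappa(\la)|\lesssim|\la|^{-1}$ and $\int|\kappa(\la)-a/(c\la)|du\lesssim1$, which gives the claim for $L$.

On $\mathcal S_\gamma$, the signed measure $m(dz)-\varsigma z^{-1-\gamma}dz$ has bounded first absolute moment, so
\begin{equation}\label{stable}
\phi(\la)=\varsigma\Gamma(-\gamma)\la^\gamma+O(|\la|).
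\end{equation}
Thus $\Lambda(\la)=(a+o(1))\la^{2-\gamma}/\{(2-\gamma)\varsigma\Gamma(-\gamma)\}$. It remains to note that $\re\la^{2-\gamma}\asymp|\la|^{2-\gamma}$ on $\bar H$. \qed

\begin{lemma}\label{bias}
Uniformly on $I$, we have $|\T_U\phi-f|\lesssim U^{-s}$ if $\vartheta\in\mathcal F^s$, and $|\T_U\psi+k|\lesssim U^{-r}$ if $\vartheta\in\mathcal K^r$.
\end{lemma}

\proof Let $G(z)=\T_U1(z)=e^zU\check\omega(Uz)$. Here $\check\omega$ is a Schwartz function with integral $1$ whose higher moments vanish. By Fubini's theorem,
$$\T_U\phi(z)=bG'(z)+cG''(z)+\int[G(z-y)-G(z)+yG'(z)]m(dy).$$
Outside any fixed neighbourhood of $0$, the functions $G,G',G''$ are $O(U^{-s})$ on $(-\infty,z_1]$. Take a smooth $\chi$ supported in $I'\cap(z_0/2,\infty)$ and equal to $1$ near $I$. Use Taylor's formula for $y\le z_0/2$, and $\int_{y>z_0/2}(1+y)m(dy)\lesssim1$ for the rest. For $z\in I$ this gives
$$\T_U\phi(z)=e^z\int U\check\omega(U(z-y))e^{-y}\chi(y)f(y)dy+O(U^{-s})=f(z)+O(U^{-s}).$$
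The same argument applies to $\T_U\psi(z)=aG'(z)+\int[G(z)-G(z-y)]\nu(dy)$. \qed

\noindent\textit{Proof of the upper bounds in Theorems~\ref{t1} and \ref{t3}.}
On $\mathcal D_\alpha$ we have
$$|\hat\kappa\hat\phi-\psi|\lesssim|\la|^2|\hat\kappa-\kappa|+|\la|^{-1}|\hat\phi-\phi|.$$
For $U\ge\log^5n$, Lemmas~\ref{slope} and \ref{decay} and Theorem~\ref{stab} therefore give
\begin{equation}\label{var}
\begin{gathered}
\E\|\hat\kappa-\kappa\|_U^2\lesssim U^{2a/c+1}/n,\qquad \E\|\hat\phi-\phi\|_U^2\lesssim U^{2a/c+9}/n,\\
\E\|(\hat\phi-\phi)/\la\|_U^2+\E\|\hat\kappa\hat\phi-\psi\|_U^2\lesssim U^{2a/c+7}/n .
\end{gathered}
\end{equation}
Plancherel's theorem gives $\|\T_UF\|_{L^2(I)}\lesssim\|F\|_U$. By Lemma~\ref{bias}, the squared risks are $O(U^{-2s}+U^{2\alpha+9}/n)$ and $O(U^{-2r}+U^{2\alpha+7}/n)$. The stated cut-offs balance these terms.

On $\mathcal S_\gamma$, the stated cut-off gives $\ell(U)\gtrsim n^{-1/4}$ if $\eps$ is small. The stochastic errors are then bounded by a negative power of $n$, and the bound of Lemma~\ref{bias} dominates. \qed

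The cut-off can be selected by the method of Lepski (1990). Let $\mathcal U$ be the set of powers of $2$ in $[\log^5n,n]$, and put
$$t(U)=\frac{U^{9/2}\log^2n}{\sqrt n\,|\hat M_{00}(0,1+iU)|+\log n}.$$
Let $\hat U$ be the least $U\in\mathcal U$ such that $\|\hat f_U-\hat f_{U'}\|_{L^2(I)}\le t(U')$ for all $U'\ge U$ in $\mathcal U$.

\begin{corollary}\label{adapt}
With probability tending to one, uniformly over $\mathcal D_\alpha\cap\mathcal F^s$,
$$\|\hat f_{\hat U}-f\|_{L^2(I)}\lesssim(n/\log^4n)^{-s/(2s+2a/c+9)}.$$
The analogous statement holds for $k$, with $7$ in place of $9$ here and in $t(U)$.
\end{corollary}

\proof Let $t_0(U)=U^{9/2}\log^2n/(\sqrt nU^{-a/c}+\log n)$, an increasing function. Apply Chebyshev's inequality and a union bound. With probability $1-O(1/\log n)$, for all $U\in\mathcal U$,
$$|\hat M_{00}(0,1+iU)-L(1+iU)|\le\frac{\log n}{2\sqrt n},\qquad\|\hat\phi-\phi\|_U\le\frac{U^{a/c+9/2}\log n}{\sqrt n}.$$
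We always have $\|\hat\phi-\phi\|_U\lesssim U^{5/2}$. So on this event $t\asymp t_0$ and $\|\hat\phi-\phi\|_U\lesssim t_0(U)/\log n$. Take $U\in\mathcal U$ within a factor $2$ of a large constant multiple of $(n/\log^4n)^{1/(2s+2a/c+9)}$. By Lemma~\ref{bias}, this $U$ passes the test. Hence $\hat U\le U$, and the error is at most $t(U)+\|\hat f_U-f\|_{L^2(I)}\lesssim t_0(U)$. The proof for $k$ is identical. \qed

For Theorem~\ref{t2} we must extrapolate beyond the frequencies at which $\phi$ is well estimated. We say that a continuous function $F$ on $\{\re\la=1\}$ has \textit{order} $t>0$ if
$$F(\la)=\sum_{|j|\le d}F_j\la^j+\varrho(\la),\qquad\int_{|u|>U}|\varrho(1+iu)|^2du\lesssim U^{-2t}\quad(U\ge1).$$
Here $d$ is bounded in terms of $s$ and $r$, and no bound is imposed on the coefficients $F_j$. Let $F_-=F-\sum_{j\ge0}F_j\la^j$ be the square integrable part of $F$.

\begin{lemma}\label{extra}
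If $F$ has order $t$ and $U\ge2$, then $\sum_{j\ge0}|F_j|+\|F_-\|\lesssim\|F\|_U+U^{-t}$.
\end{lemma}

\proof Call the right side $A$. The sum $\sum F_j\la^j$ has $L^2$ norm $O(A)$ on $U/2\le u\le U$. The functions $x\mapsto(y+ix)^j$, $|j|\le d$, are linearly independent in $L^2[1/2,1]$, and by compactness they are uniformly so for $y\in[0,1/2]$. Substituting $u=Ux$ gives $|F_j|\lesssim AU^{-j-1/2}$. The terms with $j\ge0$ therefore have norm $O(A)$ on $|u|\le U$, and those with $j<0$ have norm $O(A)$ on $|u|>U$. The claim follows. \qed

\noindent\textit{Proof of the upper bounds in Theorem~\ref{t2}.}
On $\mathcal D^{s,r}_\alpha$, the masses $|m|,|\nu|$ and the number $b'=b+\int z\,m(dz)$ are bounded, and
\begin{equation}\label{fin}
\phi=c\la^2+b'\la-|m|+\cL f,\qquad\psi=a\la+|\nu|-\cL k .
\end{equation}
Let $T$ be the Taylor polynomial of $f$ at $0$ of degree $j=\lceil s\rceil-1$. The $j$-th derivative of $e^{-z}(f-T)(z)1_{\{z>0\}}$ is $(s-j)$-H\"older under translations in $L^2(\mathbb R)$. By Plancherel's theorem on dyadic blocks, $\phi$ has order $s$, and $\phi/\la$ has order $s+1$. Likewise $\psi$ has order $r$, and $\la\psi$ has order $r-1$ if $r>1$. Also $\phi_-=\cL f$ and $\psi_-=-\cL k$.

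Put $G=\la\kappa=(\psi/\la)/(\phi/\la^2)$. The numerator and denominator have modulus $\asymp1$ on $\re\la=1$; for the numerator use $|\psi|\ge a\vee(a|\la|-2|\nu|)$. Dividing the expansions (\ref{fin}) shows that
\begin{equation}\label{G}
G=g_0+\frac{g_1+\varrho_1}{\la},\qquad\text{and, if }r>1,\qquad\frac1G=h_0+\frac{h_1}\la+\frac{h_2+\varrho_2}{\la^2}.
\end{equation}
Here $g_i,h_i$ are bounded constants and $\|\varrho_i\|\lesssim1$. For the second expansion we used $\cL k=(k(0)+\cL k')/\la$.

Let $U_0=n^{1/(2\sigma+2\alpha+7)}$, $U_1=n^{1/(2s+2\alpha+7)}$ and $U_2=n^{1/(2r+2\alpha+5)}$. On pairs $(\phi,\kappa)$ consider the separable seminorm
$$\sqrt n\Big(U_0^{-\alpha-7/2}\|\phi/\la\|_{U_0}+\sum_{i=0}^2U_i^{-\alpha-1/2}\|\kappa\|_{U_i}\Big).$$
Fix a sequence that is dense in $\mathcal D_\alpha^{s,r}$ for this seminorm. Let $\tilde\vartheta$ be its first element whose distance to $(\hat\phi,\hat\kappa)$ is within $1$ of the infimum. This estimator is measurable. Let $A$ be $1$ plus the distance from $\tilde\vartheta$ to $\vartheta$. Then $\E A^2\lesssim1$ by (\ref{var}).

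Write $\delta\phi=\tilde\phi-\phi$, and so on. We have $\delta\psi=\tilde\phi\,\delta\kappa+\kappa\,\delta\phi$, and hence
\begin{equation}\label{four}
\|\delta\phi/\la\|_{U_0}+\|\delta\psi\|_{U_0}\lesssim AU_0^{-\sigma},\qquad
\|\tilde\phi\,\delta\kappa/\kappa\|_{U_1}\lesssim AU_1^{-s},\qquad
\|\tilde\phi\,\delta\kappa\|_{U_2}\lesssim AU_2^{-r}.
\end{equation}

\textit{Case $r\le s+1$.} Lemma~\ref{extra} applied to $\delta\phi$ at $U_0$ gives $\|\cL\delta f\|\lesssim AU_0^{1-\sigma}$. Next apply it to $F=\delta\phi/\la$, which has order $\sigma$. We get $F=F_1\la+F_0+F_-$ with $|F_1|+|F_0|+\|F_-\|\lesssim AU_0^{-\sigma}$. By (\ref{G}), the function $\kappa\,\delta\phi=GF$ is within $O(AU_0^{-\sigma})$ in $\|\cdot\|$ of a polynomial $T_1$ of degree at most one. Thus
$$\|\delta\psi-T_1\|_{U_2}\lesssim A(U_0^{-\sigma}+U_2^{-r}).$$
Lemma~\ref{extra} applied to $\delta\psi-T_1$ gives the same bound for $\|\cL\delta k\|$.

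\textit{Case $r>s+1$.} Lemma~\ref{extra} applied to $\delta\psi$ at $U_0$ gives $\|\cL\delta k\|\lesssim AU_0^{-\sigma}$. Next apply it to $F=\la\,\delta\psi$, which has order $\sigma-1$ and a polynomial part of degree at most two. By (\ref{G}), the function $\delta\psi/\kappa=F/G$ is within $O(AU_0^{1-\sigma})$ of a polynomial $T_2$ of degree at most two. Since $\delta\phi=\delta\psi/\kappa-\tilde\phi\,\delta\kappa/\kappa$,
$$\|\delta\phi-T_2\|_{U_1}\lesssim A(U_0^{1-\sigma}+U_1^{-s}).$$
Lemma~\ref{extra} gives the same bound for $\|\cL\delta f\|$.

Both upper bounds now follow from $\|\cL g\|^2=2\pi\int_0^\infty e^{-2z}g(z)^2dz$.

If $\psi$ is revealed, minimize only over parameters with that $\psi$. Then $\delta\phi=-\tilde\phi\,\delta\kappa/\kappa$, so (\ref{four}) and Lemma~\ref{extra} give $\|\cL\delta f\|\lesssim AU_1^{-s}$. If $\phi$ is revealed, then $\delta\psi=\phi\,\delta\kappa$, and in the same way $\|\cL\delta k\|\lesssim AU_2^{-r}$. \qed

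\section{Minimax lower bounds}

Consider two parameters $\vartheta^0,\vartheta^1$ as in Section~2, and let
$$h(x)^2=\int\big(\sqrt{P^0(x,dy)}-\sqrt{P^1(x,dy)}\big)^2.$$
The first lemma is a version of a standard Hellinger bound for dependent data.

\begin{lemma}\label{path}
Let $\tau=2n\sup_l\int h(x)^2P^0_l(0,dx)$. The total variation distance between the two stationary laws of $(X_0,\dots,X_n)$ is at most $2\sqrt\tau+5\tau+O(e^{-n/R})$.
\end{lemma}

\proof By Lemma~\ref{basic}(d), we may start both chains at $0$ and observe them at times $n,\dots,2n$. It therefore suffices to compare the first $2n$ steps from $0$. Let $1+Y_l$ be the square root of the likelihood ratio of step $l$. Under $\vartheta^0$ and given the past, $Y_l$ has mean $-h(X_{l-1})^2/2$ and second moment at most $h(X_{l-1})^2$. Hence $\E|\sum Y_l|\le\sqrt\tau+\tau/2$ and $\E\sum Y_l^2\le\tau$.

The total variation distance equals $\E(1-\prod(1+Y_l)^2)_+$. The integrand is at most $2|\sum Y_l|+4\sum Y_l^2$. This is trivial if $\sum Y_l^2>1/4$, and otherwise it follows from $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. \qed

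For the diffusive case, fix $a,b,c\in[1/R,R]$ with $a/c=\alpha$. Put
$$\xi=b/(4c),\qquad\rho=3\xi/2,\qquad e_0(z)=\eps_0e^{-\rho z},\qquad\Pi=\{\re\la\ge-\xi\}.$$
Let $\mathcal E$ be the set of parameters with these $a,b,c$ and with densities satisfying $0\le f\le2e_0$ and $e_0/2\le k\le2e_0$. Their mechanisms are holomorphic on $\{\re\la>-\rho\}$. Fix $\eps_0>0$ so small that $\mathcal E\subset\mathcal D_\alpha$, that $e_0$ has $C^s$ and $C^r$ norms at most $R/2$, and that
$$|\phi(\la)/\la-b-c\la|\le b/4\qquad\text{for }\re\la\ge-5\xi/4.$$
On this half-plane we then have $\re(\phi(\la)/\la)>0$, $|\phi(\la)|\asymp|\la|\jl$ and $\kappa(\la)=\alpha/(\la+2\xi)+O(\jl^{-2})$. So, for a bounded real constant $\Lambda_\infty$,
\begin{equation}\label{Lam}
\Lambda(\la)=\alpha\log(\la+2\xi)+\Lambda_\infty+O(\jl^{-1}).
\end{equation}

\begin{lemma}\label{ext}
The following hold uniformly over $\mathcal E$ and $0\le x\le1$.
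\begin{itemize}
\item[\rm(a)] Formulas (\ref{bern}) and (\ref{julia}) hold on $\Pi$. The map $v$ sends $\Pi$ into a fixed compact disc $\Omega\subset\Pi$. On $\Pi$ we have $v(\la)=\bar v_1+O(\jl^{-1})$ and $|\cL P(x,\cdot)(\la)|\asymp\jl^{-\alpha}$.
\item[\rm(b)] $P(x,dy)\gtrsim e^{-2\xi y}dy$ on $(z_0/2,\infty)$.
\end{itemize}
\end{lemma}

\proof (a) For real $\la>-5\xi/4$, the solution $v_t(\la)$ moves towards $0$. It thus exists for all $t$ and is real analytic in $\la$. The Laplace transform of a positive measure is singular at its abscissa of convergence (Widder, 1941, Theorem II.5b). Hence the transforms of $\pi_t$ and $P(x,\cdot)$ converge for $\re\la>-5\xi/4$.

On $\Pi$ we get $|v(\la)-\bar v_1|\le\bar v_1-v(-\xi)\le\bar v_1+\xi$. We may therefore take $\Omega=\{|w-R_1|\le R_1+\xi\}$, and (\ref{julia}) extends analytically. For large $|\la|$, integrating $v'=\phi(v)/\phi=O(|\la|^{-2})$ along a horizontal ray gives the expansion of $v$. The last claim follows from (\ref{Lam}).

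(b) By (\ref{semi}), $P(0,\cdot)$ is infinitely divisible, and its L\'evy measure dominates $\int_0^1dt\int\nu(dz)Q_t(z,\cdot)$ on $(0,\infty)$. Let $Q_t^\circ\le Q_t$ be the contribution of paths without jumps. This is the kernel of a Feller diffusion with drift $-b'x$, killed at rate $|m|x$, where $b'=b+\int z\,m(dz)$. Thus
$$\cL Q_t^\circ(z,\cdot)=e^{-zw_t},\qquad\partial_tw_t=|m|-b'w_t-cw_t^2,\qquad w_0(\la)=\la .$$
The solution of this Riccati equation is a M\"obius function of $\la$ whose matrix tends to the identity as $t\to0$, uniformly over $\mathcal E$. The measure $\int e^{-\rho z}Q_t^\circ(z,\cdot)dz$ therefore has transform
$$\frac1{\rho+w_t(\la)}=A_t+\frac{B_t}{\la+\rho_t},\qquad(A_t,B_t,\rho_t)\to(0,1,\rho)\quad\text{as }t\to0.$$
Since $\rho<2\xi$, the L\'evy measure of $P(0,\cdot)$ dominates $\mu(dy)=c_1e^{-2\xi y}dy$ for some $c_1>0$.

It follows that $P(0,\cdot)$ is the convolution of a compound Poisson law with L\'evy measure $\mu$ and a law $P'$ on $[0,\infty)$. In particular $P(0,\cdot)\ge e^{-|\mu|}\mu*P'$. By (a), for a fixed large $\la>0$,
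$$P'[0,z_0/2]\ge P(0,[0,z_0/2])\ge\cL P(0,\cdot)(\la)-e^{-\la z_0/2}\gtrsim1.$$
This proves (b) for $x=0$. For $x\le1$ use $P(x,\cdot)\ge e^{-\bar v_1}P(0,\cdot)$. \qed

The next lemma is the main step. It shows that a perturbation of $(1/\phi,\kappa)$ at frequency $U$ is damped by a further factor $U^{-\alpha}$ in the observations.

\begin{lemma}\label{hell}
Fix $M\ge\alpha+8$. Let $U\ge1$ and let $\eps>0$ be small enough. Suppose that $\vartheta^0,\vartheta^1\in\mathcal E$ satisfy, on $\Pi\setminus\{0\}$,
\begin{equation}\label{pert}
\Big|\frac1{\phi^1}-\frac1{\phi^0}\Big|+|\kappa^1-\kappa^0|\le\beta(\la):=\eps\,e^{-z_0\re\la}\Big(\frac{\jl}U\wedge\frac U{\jl}\Big)^M.
\end{equation}
Then $h(x)^2\lesssim(1+x)^2(\eps^2U^{1-2\alpha}+U^{1-M/8})$ for all $x\ge0$.
\end{lemma}

\proof \textit{Step 1: the time-one maps.} Let $D_1$ and $D_2$ be the primitives of $1/\phi^1-1/\phi^0$ and $\kappa^1-\kappa^0$ that vanish at $+\infty$. The singularity at $0$ is removable by (\ref{pert}). For $t\ge0$ we have $\beta(\la+t)\le e^{-z_0t}(1+t)^M\beta(\la)$, so horizontal integration gives $|D_1|+|D_2|\lesssim\beta$ on $\Pi$. In particular, both primitives are $O(\eps)$ on $\Pi$ and $O(U^{-M})$ on $\Omega$.

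Let $\Phi(t,w)$ solve $\partial_t\Phi=-\phi^0(\Phi)$ with $\Phi(0,w)=w$. It is holomorphic for $w$ near $\Omega$ and complex $t$ in a fixed neighbourhood of $0$, and there $|\Phi(t,w)-w|\lesssim|t|$. For real $\la>0$, the identities $\int_{v^i(\la)}^\la dw/\phi^i(w)=1$ give
$$\int_{v^1(\la)}^{v^0(\la)}\frac{dw}{\phi^0(w)}=D_1(v^1(\la))-D_1(\la).$$
Equivalently, $v^1(\la)=\Phi\big(D_1(v^1(\la))-D_1(\la),\,v^0(\la)\big)$. For small $\eps$, both sides are holomorphic in the interior of $\Pi$ and continuous on $\Pi$, so the identity holds on $\Pi$. Hence $|v^1-v^0|\lesssim\beta+U^{-M}$.

\textit{Step 2: $x\le1$.} By (\ref{julia}), $\cL P^1(x,\cdot)=e^\Xi\cL P^0(x,\cdot)$, where
$$\Xi=-x(v^1-v^0)+\Lambda^0\circ v^1-\Lambda^0\circ v^0+D_2\circ v^1-D_2.$$
Step 1 gives $|\Xi|\lesssim\beta+U^{-M}$. By (\ref{Lam}) and Lemma~\ref{ext}(a), we also have $\Xi=\Xi_\infty+O(\jl^{-1})$ for a real constant $\Xi_\infty$. Letting $\la\to+\infty$ shows that $|\Xi_\infty|\lesssim U^{-M}$. Combining the two bounds,
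$$|\Xi-\Xi_\infty|\lesssim\beta+\big(U^{-M}\wedge\jl^{-1}\big)\le\beta+U^{-M/4}\jl^{-3/4}.$$
The signed measure $e^{-\Xi_\infty}P^1(x,\cdot)-P^0(x,\cdot)$ has Laplace transform $O(\jl^{-\alpha}|\Xi-\Xi_\infty|)$. By Plancherel's theorem on the line $\re\la=\zeta$, it has a density $g$, and uniformly in $\zeta\ge-\xi$,
\begin{equation}\label{planch}
\int_0^\infty e^{-2\zeta y}g(y)^2dy\lesssim\eps^2U^{1-2\alpha}e^{-2z_0\zeta}+U^{-M/2}.
\end{equation}
For $A,B>0$ we have $(\sqrt A-\sqrt B)^2\le\min\{|A-B|,(A-B)^2/B\}$. Lemma~\ref{ext}(b) therefore yields
$$h(x)^2\lesssim U^{-2M}+\int_0^{z_0/2}|g(y)|dy+\int_{z_0/2}^\infty e^{2\xi y}g(y)^2dy.$$
For the last integral use (\ref{planch}) with $\zeta=-\xi$. For the other, use Cauchy--Schwarz and (\ref{planch}) with $e^{z_0\zeta}=U^{M/4}$, which bounds it by $O(U^{1/2-M/8})$. This proves the lemma for $x\le1$.

\textit{Step 3: $x>1$.} With $N=\lceil x\rceil$, we have $P^i(x,\cdot)=P^i(0,\cdot)*Q^i(x/N,\cdot)^{*N}$. Convolution does not increase the Hellinger distance. So, in the presence of the factor $P^0(0,\cdot)$, replacing one factor $Q^0$ by $Q^1$ costs at most $h(x/N)+h(0)$. Do this $N$ times, and then replace $P^0(0,\cdot)$ by $P^1(0,\cdot)$. We obtain $h(x)\le(2N+1)\sup_{[0,1]}h$. \qed

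\noindent\textit{Proof of the lower bounds in Theorems~\ref{t1} and \ref{t2}.}
Fix a nonzero $\chi\in C_c^\infty(0,1)$ and a large integer $M$. For $0\le j<N=\lfloor U(z_1-z_0)\rfloor$, let
$$g_j(z)=\chi^{(M+4)}(U(z-z_0)-j).$$
These functions have disjoint supports in $I$, and $\int g_j=\int zg_j=0$. Their transforms are $\cL g_j(\la)=U^{-1}e^{-\la(z_0+j/U)}(\la/U)^{M+4}\cL\chi(\la/U)$. Hence, on $\Pi$ and for $0\le d\le4$,
\begin{equation}\label{bump}
|\la|^{-d}|\cL g_j(\la)|\lesssim U^{-1-d}e^{-z_0\re\la}\Big(\frac{\jl}U\wedge\frac U{\jl}\Big)^M.
\end{equation}
Let $\phi_*,\psi_*$ be the mechanisms with $f=k=e_0$. Then $A_1=(\la+\rho)\phi_*$ and $A_2=(\la+\rho)\psi_*$ are polynomials of degrees $3$ and $2$ that vanish at $0$. For $\iota\in\{0,1\}^N$ and a small $\delta>0$, put $g=\delta\sum_j\iota_jg_j$. With $\partial=d/dz$, define three families indexed by $\iota$:
$$\begin{array}{llll}
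\text{(i)}&f=e_0,&k=e_0+U^{-r}g,&t=r+3;\\[2pt]
\text{(ii)}&f=e_0+U^{-s}g,&k=e_0,&t=s+4;\\[2pt]
\text{(iii)}&f=e_0+U^{-\sigma-2}A_1(\partial)g,\quad&k=e_0-U^{-\sigma-2}A_2(\partial)g,\quad&t=\sigma+4.
\end{array}$$
In (iii) we allow any $\sigma\ge1$. For small $\delta$, all these parameters lie in $\mathcal E$, and families (i) and (ii) lie in $\mathcal D_\alpha^{s,r}$. In (iii) we have $\|f\|_{C^s}\le R$ if $s\le\sigma-1$, and $\|k\|_{C^r}\le R$ if $r\le\sigma$.

The point of family (iii) is that
$$(\phi,\psi)=\big(1+U^{-\sigma-2}(\la+\rho)\cL g\big)\,(\phi_*,\psi_*).$$
Thus $\kappa$, and with it the stationary law, is exactly the same for all $\iota$.

Take two members of one family that differ only in coordinate $j$. On $\Pi$ we have $|\phi|\asymp|\la|\jl$, $|\psi|\lesssim|\la|$ and $|A_1|\lesssim|\la|\jl^2$. The left side of (\ref{pert}) is therefore at most a constant times $\delta|\cL g_j|$ multiplied by
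$$U^{-r}|\la|^{-2},\qquad U^{-s}(|\la|^{-4}+|\la|^{-3}),\qquad U^{-\sigma-2}|\la|^{-1}$$
in the three respective cases. By (\ref{bump}), condition (\ref{pert}) holds with $\eps=O(\delta U^{-t})$.

Choose $U=n^{1/(2t+2\alpha-1)}$, with $M$ so large that $nU^{1-M/8}\to0$. The laws $P_l(0,\cdot)$ are stochastically dominated by $\eta$, whose second moment is bounded by Lemma~\ref{basic}(c). Lemma~\ref{hell} now gives $\tau\lesssim\delta^2+o(1)$ in Lemma~\ref{path}. For small $\delta$, neighbouring hypotheses are thus within $1/2$ in total variation.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\iota$ makes on average at least $N/4$ errors for some $\iota$. For large $U$ we have $\|g_j\|_{L^1}\asymp U^{-1}$, $\|A_1(\partial)g_j\|_{L^1}\asymp U^2$ and $\|A_2(\partial)g_j\|_{L^1}\asymp U$. The minimax risk in $L^1(I)$, and hence in $L^2(I)$, is therefore at least a constant times
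\begin{itemize}
\item $n^{-r/(2r+2\alpha+5)}$ for $k$ in family (i), where $\phi$ is fixed;
\item $n^{-s/(2s+2\alpha+7)}$ for $f$ in family (ii), where $\psi$ is fixed;
\item $n^{-(\sigma-1)/(2\sigma+2\alpha+7)}$ for $f$, and $n^{-\sigma/(2\sigma+2\alpha+7)}$ for $k$, in family (iii).
\end{itemize}
Taking $\sigma=(s+1)\vee r$ completes the proof of Theorem~\ref{t2}. For Theorem~\ref{t1}, use family (iii) with $\sigma=s+1$ for $f$ and with $\sigma=r$ for $k$. In this family $a,b,c$, $\eta$ and the measures outside $I$ do not vary. \qed

\begin{remark}\rm
Family (i) works equally well with $f=0$. For $r=1$ it gives the lower bound $n^{-1/(2\alpha+7)}$ in $L^1(I)$ over uniformly Lipschitz densities $k\le2e_0$, with $m=0$ and $a,b,c$ known. So an $n^{-1/2}$ bound, as stated in Theorem~1.3 of Xu (2013), cannot hold uniformly over such densities. The proof there uses a Lipschitz bound for an inverse operator that is only shown to be continuous on a compact set.
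\end{remark}

\noindent\textit{Proof of the lower bounds in Theorem~\ref{t3}.}
Let $\vartheta^0$ have $a=b=1$, $c=0$, $f(z)=e^{-z}z^{-1-\gamma}$ and $k(z)=e^{-z}$. Since $2-\gamma<1$, there is a nonzero $g$ supported in $I$ with $\sup|g^{(j)}|\le C^{j+1}(j!)^{1/(2-\gamma)}$ for all $j$ (H\"ormander, 1990, Theorem 1.3.5). Write $E(y)=\exp(-c_1y^{2-\gamma})$, where $c_1>0$ may decrease from line to line. Integration by parts gives $|\cL g(\la)|+|(\cL g)'(\la)|\lesssim E(|\la|)$ on $\bar H$.

Obtain $\vartheta^1$ by adding $\delta U^{-s}g(z)\cos(Uz)$ to $f$, or by adding $\delta U^{-r}g(z)\cos(Uz)$ to $k$. For small $\delta$, both parameters lie in the class considered. On $\bar H\cap\{|\la|\le U/2\}$ we have $|\phi^1-\phi^0|+|\psi^1-\psi^0|\lesssim E(U)$. Both flows preserve this set, and
$$v_t^1(\la)-v_t^0(\la)=\int_0^t(v_{t-y}^0)'(v_y^1(\la))\,(\phi^0-\phi^1)(v_y^1(\la))\,dy .$$
By Lemma~\ref{basic}(b), $|v^1_t-v^0_t|\lesssim E(U)$ there for $t\le1$.

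The immigration mechanisms are Lipschitz on $\bar H$. By (\ref{semi}), the characteristic functions of $P^0(x,\cdot)$ and $P^1(x,\cdot)$ therefore differ by $O((1+x)E(U))$ for $|u|\le U/2$. For all $u$, each of them is $O(E(|u|))$, by (\ref{julia}) and Lemma~\ref{decay}. By Fourier inversion, the two densities differ uniformly by $O((1+x)E(U))$.

Both laws have mean $O(1+x)$, so $h(x)^2\lesssim(1+x)(YE(U)+1/Y)$ for every $Y>0$. Take $Y=E(U)^{-1/2}$ and $U=(C\log n)^{1/(2-\gamma)}$ with $C$ large. Then $\tau\to0$ in Lemma~\ref{path}, and the total variation distance between the two sample laws tends to $0$. The two densities to be estimated are $\gtrsim U^{-s}$, respectively $\gtrsim U^{-r}$, apart in $L^2(I)$. The two-point argument finishes the proof. \qed

\end{document}
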